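# Identifiability from profile transport costs and their prediction sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction for random objects uses the profile average transport cost in place of a density. We ask whether this cost, or the family of prediction sets it generates, determines the distribution of the response, as a density does. Both answers are negative, already for scalar responses. We construct uncountably many bounded densities on an interval that have different variances but the same cost at every point. We construct a second uncountable family whose oracle prediction sets coincide at every coverage level. All these densities are symmetric, and are unimodal except for one short gap in each tail. For the cost, the answer depends on the response space. A light-tailed distribution on $\mathbb R^q$ is determined among light-tailed distributions by its cost outside a bounded set when $q$ is even, and this fails for every odd $q$. The cost also distinguishes boundedly supported distributions on infinite-dimensional Hilbert space and on the Wasserstein space, and distributions of compositional data on spheres.

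## 1 Introduction

Conformal methods convert a conformity score into prediction sets with guaranteed marginal coverage (Vovk et al., 2005). Scores designed for conditional coverage are usually built from a complete description of the conditional law of the response $Y$ given the predictor $X$. Chernozhukov et al. (2021) use the conditional distribution function, and Izbicki et al. (2022) use the conditional density. In the latter case even the oracle prediction sets retain the whole law: a density without flat parts is recovered from its highest density regions by differentiating coverage with respect to volume.

Neither description is available in a general metric space. Zhou and Müller (2024) therefore work with distance profiles, the distributions of the distance from a point $\omega$ to $Y$. Their cost $C(\omega)$ is the expected Wasserstein distance between the profile of $\omega$ and the profile of a random response. They propose it as a proxy for the density, take its sublevel sets as prediction sets, and prove asymptotic conditional validity. This leaves open how faithful the proxy is. *Can two different distributions have the same cost function, or the same prediction sets at all levels?*

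Earlier results suggest that they cannot. On a space of strong negative type, the mean distance function determines the distribution (Lyons, 2013). The closest result is Theorem 1(d) of Dubey et al. (2024), by which transport ranks determine the distribution on such spaces. Up to a monotone transformation, the transport rank is the cost with one absolute value removed. That absolute value makes the problem nonlinear, and the argument for ranks no longer applies.

Related inverse problems concern other summaries. Mémoli and Needham (2022) study recovery up to isometry from distributions of distances, and Nagy (2021) shows that halfspace depth does not determine a distribution. Qiu et al. (2026) replace the profile cost by a local radius that is cheaper to compute. We know of no previous work on identifiability for the profile cost or its prediction sets.

We make three contributions. First, we compute the cost exactly for a class of scalar distributions whose profiles cross. Second, we use this formula to show that neither the cost nor the prediction sets determine the distribution. These two constructions are the main results. Third, we give positive results in even dimensions and in several object spaces. In even dimensions the mechanism is the classical uniqueness property of Riesz potentials (Riesz, 1938); a related distinction between odd and even dimensions appears for geometric ranks in Konen (2025). We do not settle whether the full cost function determines every light-tailed distribution in odd dimensions $q\ge3$.

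Section 2 collects basic properties of the cost. Section 3 presents the counterexamples, Section 4 the positive results, and Section 5 the remaining questions. All proofs are in the Supplement that follows the references.

## 2 Profile transport costs

We fix the predictor level and omit it from the notation. Let $Y,Y'$ be independent with law $\mu$ on a separable metric space $(\mathcal M,d)$. All laws are assumed to have a finite first moment. The distance profile, the cost and the score of $\omega\in\mathcal M$ are

$$
F_\omega(t)=\mathbb P\{d(\omega,Y)\le t\},\qquad
C(\omega)=\mathbb E\int_0^\infty|F_\omega(t)-F_Y(t)|\,dt,\qquad
\sigma(\omega)=\mathbb P\{C(Y)\le C(\omega)\}.
$$

The oracle prediction set at level $1-\alpha$ is $\{\omega:\sigma(\omega)\le1-\alpha\}$. Knowing these sets for all $\alpha$ is equivalent to knowing $\sigma$. We also write

$$V(\omega)=\mathbb E\,d(\omega,Y),\qquad D=\mathbb E\,d(Y,Y'),$$

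and add a subscript when several laws are involved.

A space has *strong negative type* if $\iint d\;d(\mu-\nu)\,d(\mu-\nu)<0$ whenever $\mu\ne\nu$. On such a space, $\mu=\nu$ as soon as $V_\mu-V_\nu$ is constant. Separable Hilbert spaces have this property (Lyons, 2013), as do subsets of spheres without antipodal pairs, under the geodesic metric (Lyons, 2020).

The transport rank is a monotone function of $V-D$. The cost differs from $V-D$ by a nonnegative term that vanishes far from a bounded support.

**Proposition 1.** *For every $\omega\in\mathcal M$,*

$$0\le C(\omega)-V(\omega)+D\le 2\,\mathbb E\{d(Y,Y')-d(\omega,Y')\}_+ .$$

For a rotation invariant law on $\mathbb R^q$, we regard $C$ and $V$ as functions of $r=|\omega|$, and put

$$u(r)=\mathbb P(|Y|\le r),\qquad p(u)=u(2u-1).$$

**Proposition 2.** *If $Y$ has a density on $\mathbb R^q$ that is a nonincreasing function of $|y|$, then for $r>0$ we have $V'(r)>0$ and*

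$$C'(r)=V'(r)\{2u(r)-1\}.$$

*For $q=1$ this reads $C'=p(u)$.*

Thus the mode is a local maximum of the cost, and prediction sets of low coverage are annuli. Zhou and Müller (2024, Section 8) note that the center of a unimodal law need not minimize the cost, but can be included at sufficiently large coverage. The required level can be stated exactly.

**Corollary 1.**

*a). For every symmetric unimodal density on $\mathbb R$, $\sigma(0)\le3/4$, with equality for the uniform density. Hence the oracle set is the centered interval whenever $3/4\le1-\alpha<1$, and the constant $3/4$ is sharp.*

*b). For the uniform distribution on a disc in $\mathbb R^2$, $\sigma(0)=1$. The center is excluded at every coverage level below one.*

## 3 Non-identifiability for scalar responses

We perturb a symmetric unimodal density by opening one gap in each tail.

**(A1)** The density $f$ is even and bounded. For some $a>0$ and $R>6$, it is nonincreasing on $[0,R]$, equals $a$ on $[R-4,R]\cup[R+1,R+4]$, and vanishes on $(R,R+1)\cup(R+4,\infty)$.

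Such a density is specified by a concave Lipschitz function $u$ on $[0,R]$ with $u(0)=0$, slope $2a$ on $[R-4,R]$, and $u(R)=1-6a$. However remote the gap is, it changes the cost near the center in an explicit way.

**Lemma 1.** *Under (A1), let $T(r)=\min(2r,1,4-2r)$. The cost is Lipschitz, and almost everywhere*

$$
C'(r)=p(u(r))+
\begin{cases}
2aT(r)\{2u(r)-u(4-r)\}, & 0<r<2,\\
-2aT(4-r)\,u(4-r), & 2<r<4,\\
0, & 4<r<R-2,\\
g_a(r-R), & r>R-2,
\end{cases}
\tag{1}
$$

*where $g_a$ depends only on $a$ and $|g_a|\le4a$. For all large $r$,*

$$C(r)=r-\int_0^\infty\{1-u(s)^2\}\,ds. \tag{2}$$

The gap couples the radius $r$ to $4-r$ and to no other radius. Near $r=1$, formula (1) is a quadratic map from the pair $(u(r),u(4-r))$ to the pair $(C'(r),C'(4-r))$. A quadratic map takes equal values at $\bar u+H$ and $\bar u-H$ whenever its derivative at $\bar u$ annihilates $H$.

Without the gap, that derivative is $p'(u)=4u-1$, which vanishes at a single radius. With the gap, it is singular along a hyperbola, and a concave $u$ can follow this hyperbola over a whole interval. This gives the first main result.

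**Theorem 1.** *There is an uncountable family of densities satisfying (A1), with a common support, that have pairwise different variances and the same cost $C(\omega)$ at every $\omega\in\mathbb R$.*

These densities assign different probabilities to the sublevel sets of their common cost, so their scores differ. To preserve the prediction sets, we must exchange mass between the inner and outer boundaries of each annulus while keeping the costs at the two boundaries equal. This is also possible.

**Theorem 2.** *There is an uncountable family of distinct densities satisfying (A1), with a common support, that have the same score $\sigma(\omega)$ at every $\omega\in\mathbb R$. Their oracle prediction sets coincide for every $\alpha\in(0,1)$, and have coverage exactly $1-\alpha$ under each member of the family.*

The score is equivariant under changes of location and scale. Consider regression models $Y=m(X)+s(X)\varepsilon$, with $\varepsilon$ independent of $X$ and with the error densities of Theorem 2. All of them have the same oracle prediction sets at every predictor level and every coverage level. The examples also carry over to non-Euclidean responses.

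**Corollary 2.** *On every simplicial metric tree with at least one edge, including the tree space $\mathbb T^3$, uncountably many laws share one cost function. On every connected finite metric graph with at least one edge, including the circle, uncountably many laws share one score, and this score is uniformly distributed under each of them.*

## 4 Identifiability in other spaces

In Euclidean spaces we use a tail condition.

**(A2)** Under both $\mu$ and $\nu$, $\mathbb E\exp(\epsilon|Y|)<\infty$ for some $\epsilon>0$.

**Theorem 3.** *Let $\mu,\nu$ be laws on $\mathbb R^q$ satisfying (A2), with $C_\mu=C_\nu$ outside a bounded set.*

*a). If $q$ is even, then $\mu=\nu$.*

*b). If $q$ is odd, then $\mu$ and $\nu$ have the same moments up to order $q$.*

*c). Part b) is sharp. For every odd $q$ there are two smooth compactly supported densities whose costs agree outside an arbitrarily thin spherical shell, but whose values of $\mathbb E|Y|^{q+1}$ differ.*

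In particular, the laws of Theorem 1 acquire different costs once the line is placed in the plane. The next result covers several common object spaces, and two classes of laws for which parity plays no role.

**Theorem 4.** *Suppose that $C_\mu=C_\nu$ on $\mathcal M$. Then $\mu=\nu$ in each of the following cases.*

*a). $\mathcal M$ is an infinite-dimensional separable Hilbert space or the 2-Wasserstein space over $\mathbb R$, and both laws have bounded support.*

*b). $\mathcal M$ is a unit sphere with the geodesic metric, and the union of the supports has diameter at most $\pi/2$.*

*c). $\mathcal M=\mathbb R^q$, and the union of the supports is compact, with empty interior and connected complement.*

*d). $\mathcal M=\mathbb R^q$, and both laws have compactly supported densities that are nonincreasing functions of $|y|$.*

Part b) includes square roots of compositional data, which lie in the positive orthant. Part c) includes empirical distributions when $q\ge2$. Part d) shows that the departure from unimodality in Theorem 1 is necessary.

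## 5 Discussion

Passing from distance profiles to their average transport cost loses information, even on the real line, and so does passing to the prediction sets. Coverage guarantees are unaffected. The consequence is for comparing populations or predictor levels: a discrepancy based only on costs, or only on oracle prediction sets, can vanish between different distributions.

The positive results, apart from Theorem 4 d), use the cost at points far from the data. They establish uniqueness but do not give stable reconstruction.

Three questions remain open. We do not know whether Theorem 1 extends to odd $q\ge3$, since Theorem 3 c) gives equality only outside a shell. We also do not know whether Theorem 2 extends to densities in dimension $q\ge2$, or whether the cost and the score together determine a law on the line.

## Supplement

### S1 Proofs for Section 2

**Proof of Proposition 1.** Since $\int_0^\infty(F_y-F_\omega)\,dt=V(\omega)-V(y)$,

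$$\int_0^\infty|F_\omega-F_y|\,dt=V(\omega)-V(y)+2\int_0^\infty(F_\omega-F_y)_+\,dt. \tag{3}$$

Moreover $\{F_\omega(t)-F_y(t)\}_+\le\mathbb P\{d(\omega,Y')\le t<d(y,Y')\}$. Integrate over $t$ and $y$. ∎

**Proof of Proposition 2.** The law is a mixture of uniform laws on centered balls. The volume of the intersection of two balls is nonincreasing in the distance between their centers, so $F_\omega(t)$ is nonincreasing in $|\omega|$. By (3),

$$C(r)=\int|V(r)-V(s)|\,du(s). \tag{4}$$

The function $V$ is continuously differentiable because the law has no atoms. For $q=1$ we have $V'=u>0$. For $q\ge2$, $V$ is rotation invariant and strictly convex, so again $V'>0$. Differentiating (4) gives the formula. ∎

**Proof of Corollary 1.** By Proposition 2, $C$ decreases strictly until $u=1/2$ and increases strictly afterwards.

a). The inverse $\varrho$ of $u$ is convex on $[0,1)$, and $p$ changes sign from negative to positive at $1/2$. With $\varrho'$ the right derivative,

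$$C(\varrho(3/4))-C(0)=\int_0^{3/4}p(v)\varrho'(v)\,dv\ge\varrho'(1/2)\int_0^{3/4}p(v)\,dv=0 .$$

Hence $\sigma(0)\le3/4$, with equality when $\varrho$ is linear. The oracle set is a centered interval exactly when it contains $0$.

b). For the unit disc, the classical mean distances are $V(0)=2/3$, $V(1)=32/(9\pi)$ and $D=128/(45\pi)$. By (4),

$$C(0)-C(1)=2D-V(0)-V(1)=\frac{32}{15\pi}-\frac23>0 .$$

Thus $C(0)$ is the maximum of $C$ on the disc. ∎

### S2 Proof of Lemma 1

For $r\ge0$ write $\phi_t(r)=F_r(t)$, so that almost everywhere

$$\phi_t'(r)=f(t+r)-f(|t-r|). \tag{5}$$

Since $f$ is even, $V'=u$. Identity (3) gives

$$
C(r)=\int|V(r)-V(s)|\,du(s)+\int_0^\infty E_t(r)\,dt,\qquad
E_t(r)=2\int\{\phi_t(r\vee s)-\phi_t(r\wedge s)\}_+\,du(s).
$$

The first term has derivative $p(u)$, and $E_t$ vanishes when $\phi_t$ is nonincreasing. By (A1), expression (5) is positive only if

$$|t-r|\in(R,R+1)\quad\text{and}\quad t+r\in[R+1,R+4].$$

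This leaves two ranges of $t$.

*The case $r>t$.* Here $t<2$ and $r>R$. For $t<2$, the function $\phi_t$ is nonincreasing on $[0,R]$, and $\phi_t(r)\le2at=\phi_t(R-2)$ for $r\ge R-2$. Therefore only pairs $r,s\ge R-2$ contribute to $E_t$. On that range, $\phi_t$ and $du$ depend only on $a$ after translation by $R$, and $|\phi_t'|\le a$. Integrating $E_t'$ over $0<t<2$ gives the term $g_a$, with $|g_a|\le4a$.

*The case $t>r$.* Here $t=R+\tau$ with $1/2<\tau<5/2$. Put $r_-=|\tau-1|$ and $r_+=\min(\tau,4-\tau)$. By (5), the slope of $\phi_t$ is as follows.

| $r$ | $(0,r_-)$ | $(r_-,r_+)$ | $(r_+,4-r_+)$ | $(4-r_+,4)$ | $(4,\infty)$ |
|---|---|---|---|---|---|
| $\phi_t'(r)$ | $0$ | $a$ | $0$ | $-a$ | $\le0$ |

So $\phi_t$ has a single hump on $[r_-,4-r_-]$, symmetric about $2$. For almost every $r$,

$$
E_t'(r)=2\phi_t'(r)\Big[\int_{s<r}1\{\phi_t(s)<\phi_t(r)\}\,du(s)-\int_{s>r}1\{\phi_t(s)>\phi_t(r)\}\,du(s)\Big].
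$$

If $r\in(r_-,r_+)$, the two sets are $[0,r)$ and $(r,4-r)$, so $E_t'(r)=2a\{2u(r)-u(4-r)\}$. If $4-r\in(r_-,r_+)$, they are $[0,4-r)$ and the empty set, so $E_t'(r)=-2a\,u(4-r)$. Elsewhere $E_t'=0$.

For $0<r<2$, the condition $r_-<r<r_+$ means $\tau\in(1-r,1+r)\cap(r,4-r)$. This interval has length $T(r)$, which proves (1).

Finally, Proposition 1 gives $C(r)=r-D$ for large $r$. If $G$ is the distribution function of $Y$, then $D=2\int_{\mathbb R}G(1-G)=\int_0^\infty(1-u^2)$. This proves (2). ∎

### S3 Proof of Theorem 1

*Step 1: the base law.* Let $\delta=10^{-3}$ and consider the convex arcs

$$W_1(r)=2+10e^{-50(r-1)},\quad |r-1|\le\delta,\qquad W_3(r)=\tfrac1{10}e^{-50(r-3)},\quad |r-3|\le\delta .$$

The first has values in $(11.5,12.6)$ and slopes in $(-526,-475)$. The second has values in $(0.095,0.106)$ and slopes in $(-5.26,-4.75)$.

Let $W$ be the supremum of the line $11-4r$ and all tangent lines to the two arcs. On $|r-1|\le\delta$, the line and the tangents to $W_3$ are below $11$. On $|r-3|\le\delta$, the line and the tangents to $W_1$ are negative. At $r=5$, all tangents are below $-9$. Hence $W$ is convex with slopes at most $-4$, agrees with both arcs, and equals $11-4r$ for $r\ge5$.

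Set $a=1/\{2W(0)\}$, which is less than $10^{-3}$, and define

$$\bar u=\frac{1-2aW}{4}\quad\text{on }[0,R],\qquad R=\frac{3}{8a}-\frac14 .$$

Then $\bar u$ is concave, $\bar u(0)=0$, its slope is $2a$ on $[5,R]$, and $\bar u(R)=1-6a$. So it defines a density satisfying (A1).

*Step 2: the perturbations.* For $\chi\in C_c^2(-\delta,\delta)$ put

$$H(1+x)=\chi(x),\qquad H(3-x)=-10e^{-50x}\chi(x),\qquad |x|<\delta,$$

and $H=0$ elsewhere. On the two arcs $\bar u''$ is bounded above by a negative constant. Thus $\bar u+H$ satisfies (A1), with the same $a$ and $R$, when $\|\chi\|_{C^2}$ is small.

Since $T=1$ near $1$, the terms of (1) that are linear in $H$ are

$$
\begin{aligned}
&-2a\{W(1+x)-2\}H(1+x)-2aH(3-x) &&\text{at } r=1+x,\\
&-2aW(3-x)H(3-x)-2aH(1+x) &&\text{at } r=3-x .
\end{aligned}
$$

Both vanish, so $C'_{\bar u+H}=C'_{\bar u}+2H^2$ almost everywhere. By (2), $C_{\bar u+H}-C_{\bar u}=2\int\bar uH+\int H^2$ for large $r$. Consequently, if $\int\bar uH=0$, then

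$$C_{\bar u+H}(r)=C_{\bar u}(r)+\int_0^\infty H^2-2\int_r^\infty H^2\qquad\text{for all } r\ge0. \tag{6}$$

The right side depends only on $|H|$.

*Step 3: the family.* The variance is $\int_0^\infty2r(1-u)\,dr$, so the perturbation changes it by $-2\int rH$. We have

$$
\int\bar uH=\frac14\int\chi(x)\{1-2a-10(1+2a)e^{-50x}\}\,dx,\qquad
\int rH=\int\chi(x)\{1+x-10(3-x)e^{-50x}\}\,dx .
$$

The two weight functions are linearly independent on every interval. We can therefore choose smooth $\chi_1,\chi_2,\ldots$ with disjoint supports in $[-\delta/2,\delta/2]$ such that $\int\bar uH_j=0$ and $b_j=\int rH_j\ne0$. Rescale them so that $\sum_j\|\chi_j\|_{C^2}$ is small and $|b_{j+1}|\le|b_j|/3$.

For every sequence of signs $\epsilon_j$, the function $\bar u+\sum_j\epsilon_jH_j$ satisfies (A1). By (6), its cost does not depend on the signs. The sums $\sum_j\epsilon_jb_j$ are pairwise different, and hence so are the variances. ∎

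### S4 Proof of Theorem 2

Suppose that (A1) holds with $a<10^{-2}$ and $u(4)<1/4$. Let $m$ solve $u(m)=1/2$, and suppose $m<R-2$. By (1), $C$ is strictly decreasing on $[0,m]$ and strictly increasing on $[m,\infty)$. For $r>R-2$ this uses $p(u)\ge p(1-10a)>4a$. In particular $C(Y)$ has a continuous distribution, so $\sigma(Y)$ is uniform.

For $r\le m$, let $\pi(r)\ge m$ be the radius with $C(\pi(r))=C(r)$. Then

$$\sigma(r)=\sigma(\pi(r))=u(\pi(r))-u(r)\quad(r\le m),\qquad \sigma(s)=u(s)\quad(s\ge\pi(0)). \tag{7}$$

We construct laws with the same $\pi$ and the same right sides in (7).

Put $\Gamma=p'/p$. The construction uses the values

$$\Gamma(1/10)=\Gamma(2/3)=15/2,\qquad \Gamma'(2/3)=-153/4,\qquad p(1/10)=-2/25,\qquad p(2/3)=2/9 .$$

For $0\le x\le\delta$, with $\delta$ to be chosen, let $r_1=1-x$ and $r_3=3+x$. Given a base law $\bar u$, write $u_i=\bar u(r_i)$ and $v_i=\bar u(\pi(r_i))$ for $i=1,3$. By (1), the slopes of its cost at $r_1$ and $r_3$ are

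$$c_1=p(u_1)+2a(2u_1-u_3),\qquad c_3=p(u_3)-2au_1 .$$

Define

$$\kappa_i=-\Gamma(v_i)c_i,\qquad A_1=-p'(u_1)-4a-\kappa_1,\qquad A_3=-p'(u_3)-\kappa_3 .$$

Steps 1 and 2 produce a base law for which

$$A_1A_3=4a^2\qquad\text{for all }0\le x\le\delta. \tag{8}$$

*Step 1: a local solution of (8).* Let $\eta$ be a second small parameter. Around a point $\rho$, to be located in Step 2, prescribe

$$\bar u(\rho+z)=v(z)=\tfrac23+a(3z-\eta z^2),\qquad |z|\le1 .$$

Write $u_i=\tfrac1{10}-aw_i(x)$ and $v_i=v(z_i(x))$. Take $\bar u$ linear on $[1,3]$, and prescribe

$$w_1(x)=100+5\cdot10^6x+\eta x^2 .$$

The unknowns are $w_3,z_1,z_3$. We want $\pi(3)=\rho$ and $\pi(r_i)=\rho+z_i$, so we impose

$$
z_1'=-\frac{c_1}{p(v_1)},\qquad z_3'=\frac{c_3}{p(v_3)},\qquad z_3(0)=0,\qquad
\int_0^{z_1(0)}p(v(z))\,dz=-\int_1^3C'(r)\,dr. \tag{9}
$$

The last integrand is given by (1) and involves only $\bar u$ on $[1,3]$. So $z_1(0)$ is a smooth function of $(w_3(0),a,\eta)$. It equals $0.72$ whenever $a=0$.

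Both $A_1$ and $A_3$ vanish at $a=0$, so $B_i=A_i/a$ extends smoothly to $a=0$. At $a=\eta=0$, first order expansion gives

$$B_1=8.5\,w_1+9.18\,z_1-2.5,\qquad B_3=8.5\,w_3+9.18\,z_3-1.5 .$$

Equation (8) becomes $B_1B_3=4$. At $a=\eta=0$, this equation and (9) have the solution

$$z_1=0.72+0.36x,\qquad z_3=-0.36x,\qquad w_3=\frac{4/B_1+1.5+3.3048x}{8.5},$$

where $B_1=854.1096+(4.25\cdot10^7+3.3048)x$. For this solution and small $x\ge0$,

$$0<w_3<1,\qquad 26<-w_3'<28,\qquad w_3''>0,\qquad |z_i|<1. \tag{10}$$

At this solution the derivative of $B_1B_3$ with respect to $w_3$ is $8.5B_1\ne0$. For small $(a,\eta)$, the implicit function theorem first determines $w_3(0)$. It then expresses $w_3$ smoothly in terms of $(x,z_1,z_3,a,\eta)$, which turns (9) into a smooth initial value problem.

By smooth dependence on parameters, we can fix small $\eta>0$ and $\delta>0$ such that (8), (9) and (10) hold on $[0,\delta]$ for all sufficiently small $a>0$.

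*Step 2: completing the base law.* Let $b\in[1/5,1/2]$. Starting from $\bar u(0)=0$, join the following pieces continuously.

| Piece | Slope |
|---|---|
| segment on $[0,1-\delta]$ | about $1/10$ |
| arc $u_1$ on $[1-\delta,1]$ | about $5\cdot10^6a$ |
| segment on $[1,3]$ | in $(49a,50a)$ |
| arc $u_3$ on $[3,3+\delta]$ | in $(26a,28a)$ |
| segment up to height $b$ | $20a$ |
| segment up to height $v(-1)$ | $4a$ |
| arc $v$, whose midpoint defines $\rho$ | in $(2a,4a)$ |
| segment up to height $1-6a$, whose end defines $R$ | $2a$ |

The three arcs have strictly negative second derivatives. For small $a$ the slopes decrease down the table, so (A1) holds, as do the conditions at the start of this section. By (1), uniformly in $b$,

$$a\{C(\rho)-C(3)\}=\frac1{20}\int_{1/10}^bp+\frac14\int_b^{2/3}p+O(a).$$

The leading term is below $-0.002$ at $b=1/5$ and above $0.002$ at $b=1/2$. Fix a small $a$ and use continuity to choose $b$ with $C(\rho)=C(3)$. Then $\pi(3)=\rho$, and (9) gives $\pi(r_i)=\rho+z_i$. Thus $\bar u$ satisfies (8).

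*Step 3: perturbing the inner radii.* Let $I=[1-\delta,1]\cup[3,3+\delta]$, and regard $c$ and $\kappa$ as functions on $I$. For $\chi\in C_c^2(0,\delta)$ set

$$H(r_1)=\chi(x),\qquad H(r_3)=-\frac{A_1}{2a}\chi(x),$$

and $H=0$ off $I$. By (8),

$$\{p'(u_1)+4a\}H(r_1)-2aH(r_3)=-\kappa_1H(r_1),\qquad p'(u_3)H(r_3)-2aH(r_1)=-\kappa_3H(r_3).$$

Consider any law satisfying (A1), with the same $a$, for which $u=\bar u+H$ on $[0,m]$. By (1), its cost satisfies

$$C'=c-\kappa H+2H^2\qquad\text{on }I, \tag{11}$$

and has the same derivative as the base cost on $[0,m]\setminus I$.

*Step 4: matching the outer radii.* For $r\in I$, define $\hat v(r)$ and $\gamma(r)$ by

$$\gamma\,p'(\hat v)=\kappa,\qquad \gamma\,\{p(\hat v)+2H^2\}=-c-2H^2. \tag{12}$$

When $H=0$, a solution is $\hat v=\bar u\circ\pi$ and $\gamma=-\pi'>0$. The Jacobian there is $\gamma\,p(\hat v)^2\Gamma'(\hat v)\ne0$. So for small $H$, (12) has a unique nearby solution, which is a smooth function of $(r,H(r)^2)$.

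Put $\hat v=\bar u\circ\pi$ off $I$, and let

$$\hat\pi(r)=\pi(r)+\int_{[r,m]\cap I}(\gamma+\pi'),\qquad 0\le r\le m .$$

Then $\hat\pi'=-\gamma$ on $I$, and $\hat\pi-\pi$ is locally constant off $I$. Define $u$ by

$$
\begin{aligned}
u(r)&=\bar u(r)+H(r),\qquad u(\hat\pi(r))=\hat v(r)+H(r), && 0\le r\le m,\\
u(s)&=\bar u(s-\hat\pi(0)+\pi(0)), && s\ge\hat\pi(0).
\end{aligned}
$$

This changes four strictly concave arcs of the graph of $\bar u$, away from their endpoints, and translates the remaining pieces horizontally. The changes in second derivatives tend to zero with $\|\chi\|_{C^2}$. Hence, for small $\chi$, the function $u$ satisfies (A1) with the same $a$ and a translated tail.

Let $C$ now denote the cost of $u$. On $I$, equations (1), (11) and (12) give

$$\frac{d}{dr}\{C(r)-C(\hat\pi(r))\}=c-\kappa H+2H^2+\gamma\{p(\hat v)+p'(\hat v)H+2H^2\}=0 .$$

Consider next an interval in $[0,m]\setminus I$. By (1), the increments of $C$ over this interval and over its image under $\hat\pi$ equal the increments of the base cost over the interval and over its image under $\pi$. So $C-C\circ\hat\pi$ is constant there too. It vanishes at $m$, and hence on all of $[0,m]$.

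Thus $\hat\pi$ is the pairing of radii for $u$, and (7) gives

$$\sigma(r)=\sigma(\hat\pi(r))=\hat v(r)-\bar u(r)\quad(r\le m),\qquad \sigma(s)=\bar u(s-\hat\pi(0)+\pi(0))\quad(s\ge\hat\pi(0)).$$

Both $\hat v$ and $\hat\pi$ depend only on $H^2$, so the same holds for the score and the support. Finally take $\chi=\sum_j\epsilon_j\chi_j$, where the $\chi_j$ are nonzero, have disjoint supports in a compact subinterval of $(0,\delta)$, and have $\sum_j\|\chi_j\|_{C^2}$ small. Different sign sequences give different laws with the same score. ∎

### S5 Proof of Corollary 2

Rescale the densities so that they are supported in an arc $J$ of length $\ell$ in the interior of an edge.

In a tree, each $\omega$ has a counterpart $\omega^*\in\mathbb R$, not depending on the law, with $d(\omega,y)=|\omega^*-y|$ for all $y\in J$. The cost at $\omega$ equals the scalar cost at $\omega^*$, so Theorem 1 applies.

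In a finite graph, take $\ell$ so small that the $4\ell$-neighborhood of $J$ is isometric to an interval. Theorem 2 applies on this neighborhood. Outside it, $C\ge V-D\ge3\ell$, whereas $C\le\ell$ on $J$. So every score equals one there. ∎

### S6 Proofs for Section 4

**Proof of Theorem 3.** Let $\lambda=\mu-\nu$ and $M_k(\xi)=\int\langle y,\xi\rangle^k\,d\lambda(y)$. The upper bound in Proposition 1 is at most $2\,\mathbb E(|Y|+2|Y'|-|\omega|)_+$. By (A2), for every unit vector $\theta$ and every $N$,

$$\int|s\theta-y|\,d\lambda(y)=D_\mu-D_\nu+O(s^{-N})\qquad(s\to\infty).$$

Apply Taylor's formula on $|y|\le s/2$ and (A2) on the complement. The left side then equals

$$\sum_{k=1}^N\frac{(-1)^k}{k!}\,s^{1-k}\,\big(M_k(\nabla)|\cdot|\big)(\theta)+O(s^{-N}).$$

Comparing the expansions shows that the coefficients with $k\ge2$ vanish. The coefficient with $k=1$ is both constant and odd in $\theta$, so it vanishes too.

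By homogeneity, the tempered distribution $M_k(\nabla)|x|$ is supported at the origin, so its Fourier transform is a polynomial. Away from the origin, the Fourier transform of $|x|$ is a nonzero multiple of $|\xi|^{-q-1}$. Therefore $M_k(\xi)|\xi|^{-q-1}$ agrees for $\xi\ne0$ with a polynomial. This polynomial is homogeneous of degree $k-q-1$ and has the parity of $k$.

If $q$ is even, these two properties force $M_k=0$ for every $k$. By (A2), all one-dimensional projections of $\mu$ and $\nu$ then agree, which proves a). If $k\le q$, the degree is negative, so $M_k=0$. This proves b).

For c), take a smooth, compactly supported, radially nonincreasing density $\bar f$ whose radial derivative is negative on a closed shell $A$. Choose a small smooth radial function $\psi$, supported inside $A$, with $\int\psi\bar f=0$ and $\int\psi\ne0$. Then

$$f_\pm=\bar f\pm\Delta^{(q+1)/2}\psi$$

are radially nonincreasing densities.

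For odd $q$ we have $\Delta^{(q+1)/2}|x|=k_q\delta_0$ with $k_q\ne0$. Hence $V_\pm=\bar V\pm k_q\psi$ and $D_+-D_-=4k_q\int\psi\bar f=0$. Outside $A$, the densities agree and so do $V_+$ and $V_-$. It follows that

$$\int_Af_+=\int_Af_-,\qquad \int_AV_+f_+=\int_AV_-f_- .$$

For $\omega\notin A$, the sign of $V_\pm(\omega)-V_\pm(y)$ is the same for all $y\in A$ and for both laws. So (4) gives $C_+(\omega)=C_-(\omega)$. Finally, integration by parts shows that $\int|y|^{q+1}(f_+-f_-)$ is a nonzero multiple of $\int\psi$. ∎

**Proof of Theorem 4.** In cases a) to c), strong negative type reduces the claim to showing that $V_\mu-V_\nu$ is constant on the union of the supports.

a). Identify the Wasserstein space with the cone of nondecreasing functions in $L^2(0,1)$, and let $e_j=\sqrt j\,1_{(1-1/j,1)}$. In the Hilbert case, let $e_j$ be an orthonormal sequence. In both cases the unit vectors $e_j$ converge weakly to zero, and $\omega+se_j\in\mathcal M$ for $\omega\in\mathcal M$ and $s>0$.

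Fix $\omega$. For large $s$, Proposition 1 gives $C=V-D$ at all the points $\omega+se_j$, under both laws. Letting $j\to\infty$ yields

$$\int\{s^2+d^2(\omega,y)\}^{1/2}\,d(\mu-\nu)(y)=D_\mu-D_\nu .$$

The left side is analytic in $s>0$, so the identity holds for all $s>0$. Letting $s\downarrow0$ gives $V_\mu(\omega)-V_\nu(\omega)=D_\mu-D_\nu$.

b). For $\omega,y,y'$ in the union of the supports,

$$d(-\omega,y')=\pi-d(\omega,y')\ge\pi/2\ge d(y,y').$$

By Proposition 1, $C(-\omega)=\pi-V(\omega)-D$ under both laws. Thus $V_\mu-V_\nu$ is constant on this union, which contains no antipodal pair.

c). The function $V_\mu-V_\nu$ is real analytic off the supports, and is constant near infinity by Proposition 1. The complement of the supports is connected and dense. By analyticity and continuity, the function is constant everywhere.

d). Even $q$ is covered by Theorem 3. For $q=1$, Proposition 2 gives

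$$(u_\mu-u_\nu)(2u_\mu+2u_\nu-1)=0 .$$

The second factor vanishes at exactly one radius, so $u_\mu=u_\nu$ by continuity.

For odd $q\ge3$, put $h=V_\mu'-V_\nu'$. The identity $\Delta^{(q+1)/2}|x|=k_q\delta_0$ and the divergence theorem show that $u_\mu-u_\nu$ is a nonzero multiple of $r^{q-1}\partial_r\Delta^{(q-1)/2}(V_\mu-V_\nu)$. Thus $u_\mu-u_\nu=Lh$, where $L$ is a linear differential operator of order $q-1$ on $(0,\infty)$, with smooth coefficients and nonvanishing leading coefficient. By Proposition 2, equality of the costs gives

$$2V_\mu'\,Lh+(2u_\nu-1)\,h=0 .$$

Since $V_\mu'>0$, this is a regular linear differential equation on $(0,\infty)$. Beyond the supports we have $Lh=0$ and $u_\nu=1$, so $h=0$ there. Uniqueness for the initial value problem gives $h\equiv0$, and hence $u_\mu=u_\nu$. ∎
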